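# Constraint preconditioners minimize the generic Krylov subspace dimension for given linear information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a saddle point matrix $\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}$, where $A\in\mathbb R^{n\times n}$ is symmetric and $C\in\mathbb R^{m\times m}$ is positive semidefinite of rank $p$. Dollar [*SIAM J. Matrix Anal. Appl.*, 29 (2007), pp. 672–684] showed that a constraint preconditioner gives $2m-p$ unit eigenvalues and, under a definiteness assumption, a Krylov subspace of dimension at most $n-m+p+2$. We prove matching lower bounds for preconditioners of arbitrary structure, assuming exact arithmetic and a zero initial guess. Among all preconditioners formed from $B$, $C$ and given linear information about $A$, any constraint preconditioner that agrees with this information has, for generic $A$, the smallest Krylov subspace and the most unit eigenvalues. If one preconditioner is used for $L$ distinct matrices on a line, then the minimal polynomial degrees satisfy the sharp inequality $\sum_j1/d_j\le1+(L-1)/d_0$, where $d_0$ is the degree for a constraint preconditioner on that line. Finally, let $p<m$ and $n-m+p\ge3$. Then no preconditioner formed from $B$, $C$ and a positive diagonal of $A$ can guarantee any fixed reduction of the residual before step $n-m+p+2$.

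**Key words.** constraint preconditioning, saddle point systems, minimal polynomial, lower bounds

**AMS subject classifications.** 65F08, 65F10, 15A22

## 1. Introduction

Interior point methods and stabilized mixed finite element methods both lead to linear systems

$$
\mathcal A(A)\begin{bmatrix}x\\y\end{bmatrix}=b,\qquad 
\mathcal A(A)=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}, \tag{1.1}
$$

in which $A$ is symmetric and $C$ is symmetric positive semidefinite; see the survey [2]. A *constraint preconditioner* for (1.1) is a matrix $\mathcal P=\mathcal A(G)$, where $G$ is a simpler substitute for $A$, such as its diagonal.

Keller, Gould, and Wathen [11] bounded the dimension of the resulting Krylov subspace by $n-m+2$ when $C=0$. Dollar [6] obtained the bound $n-m+p+2$ when $C$ has rank $p$. Later work has described the canonical form of the preconditioned matrix [17] and developed the associated solvers [5]. These results take the form of the preconditioner as given. We ask whether a preconditioner of another form, built from the same data, can do better.

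Some restriction on the data is needed, since preconditioners that use all of $A$ and an exact Schur complement give termination in two or three steps [14]. We therefore fix some linear information about $A$. This might be its diagonal, its entries in a sparsity pattern, or its products with given vectors. A competing preconditioner may be any nonsingular matrix determined by this information, $B$ and $C$. It may be dense and nonsymmetric, and it need not reproduce any block of (1.1).

Section 2 recalls the upper bounds. In section 3, we show that for generic $A$ no competitor improves on a constraint preconditioner. In particular, for $p<m$ the bound $n-m+p+2$ can be optimal even if the competitor knows everything about $A$ except one scalar. Section 4 gives a sharp inequality that limits the exceptional matrices on a line. In section 5, we show that when the diagonal of $A$ is the available information, the bound cannot be lowered by accepting an approximate solution either.

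We are not aware of earlier lower bounds for this class of preconditioners. The closest results come from information-based complexity [15], where a matrix is accessible only through products with vectors. Those arguments apply to all algorithms, but they require the matrix to be hard to learn, and they give nothing when a single product reveals the missing data. Our bounds concern preconditioned Krylov subspace methods only, and the comparison in section 3 holds however little is missing. Examples of GMRES stagnation are also well known [8], but their construction is free to choose the whole preconditioned matrix. Here $B$, $C$, the diagonal of $A$ and the preconditioner are all prescribed.

## 2. Constraint preconditioners

The following assumptions are in force throughout.

- **A1** $A,G\in\mathbb R^{n\times n}$ are symmetric, and $B\in\mathbb R^{m\times n}$ with $1\le m<n$.
- **A2** $C$ is symmetric positive semidefinite of rank $p$, $0\le p\le m$, and $\ker C\cap\ker B^T=\{0\}$.
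- **A3** $\mathcal P=\mathcal A(G)$ is nonsingular.

We write $\mathcal A$ for $\mathcal A(A)$ and put

$$k=n-m+p,\qquad d_*=\min\{k+2,\;n+1\}.$$

Thus $d_*=n-m+p+2$ if $p<m$, and $d_*=n+1$ if $p=m$.

For a square matrix $T$ and a nonzero matrix $R$, let $d(T,R)$ be the least degree of a monic polynomial $q$ with $q(T)R=0$. Then $d(T)=d(T,I)$ is the degree of the minimal polynomial. For a vector $v$, the number $d(T,v)$ is the dimension of the Krylov subspace generated by $v$, and it equals $d(T)$ for almost every $v$. If $T$ is nonsingular, then GMRES [16], applied to $Tz=v$ with a zero initial guess, terminates at exactly step $d(T,v)$.

As in [6], write $C=EDE^T$, where $D\in\mathbb R^{p\times p}$ is positive definite and $[E\;\,F]$ is orthogonal. Set $W=B^TED^{-1}E^TB$. By A2, $F^TB$ has full row rank. Let the columns of $N\in\mathbb R^{n\times k}$ be a basis for its nullspace, and choose $Y$ with $F^TBY=I$. The *reduced matrix* is

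$$H(A)=N^T(A+W)N .$$

**Theorem 2.1** ([11]; [6, Theorems 3.1 and 4.1]). *The spectrum of $\mathcal P^{-1}\mathcal A$ consists of $2m-p$ copies of $1$ together with the $k$ eigenvalues of $H(G)^{-1}H(A)$.*

We shall need the reduction behind this theorem. The substitution

$$x=Nu+Yv,\qquad y=Fw+E(z+D^{-1}E^TBx)$$

defines a nonsingular matrix $U$, independent of $A$, such that

$$
U^T\mathcal AU=\begin{bmatrix}H&K&0&0\\K^T&Z&I&0\\0&I&0&0\\0&0&0&-D\end{bmatrix}. \tag{2.1}
$$

Here $H=H(A)$, $K=N^T(A+W)Y$ and $Z=Y^T(A+W)Y$, and empty blocks are omitted. Hence $\det\mathcal A$ is a nonzero constant multiple of $\det H$. When $H$ is nonsingular,

$$
(U^T\mathcal AU)^{-1}=
\begin{bmatrix}I\\0\\-K^T\\0\end{bmatrix}H^{-1}\begin{bmatrix}I&0&-K&0\end{bmatrix}
+\begin{bmatrix}0&0&0&0\\0&0&I&0\\0&I&-Z&0\\0&0&0&-D^{-1}\end{bmatrix}. \tag{2.2}
$$

In particular, the leading $n\times n$ block of $\mathcal A^{-1}$ is $NH^{-1}N^T$.

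**Lemma 2.2.** *We have $d(\mathcal P^{-1}\mathcal A)\le d_*$. If $\Delta=A-G$ is nonsingular and $H(G)^{-1}N^T\Delta N$ has $k$ distinct nonzero eigenvalues, then equality holds, and the eigenvalue $1$ has multiplicity exactly $2m-p$.*

*Proof.* Let $J=[I_n\;\,0]^T$ and

$$X=\mathcal P^{-1}\mathcal A-I=\mathcal P^{-1}J\Delta J^T. \tag{2.3}$$

Then $\operatorname{rank}X\le n$. Also $\operatorname{rank}X^2\le k$, because $J^T\mathcal P^{-1}J$ has rank $k$. The Cayley–Hamilton theorem on the range of $X^j$ gives $d(X)\le j+\operatorname{rank}X^j$. Taking $j=1,2$ proves the upper bound.

Under the further hypotheses, Theorem 2.1 shows that $X$ has $k$ distinct nonzero eigenvalues and a zero eigenvalue of multiplicity $2m-p$. The nullity of $X$ is $m$, so the zero eigenvalue is defective when $p<m$. Therefore $d(X)\ge d_*$. □

The upper bound is that of [6, Theorems 3.3 and 4.3], with two elementary changes: no definiteness is assumed, and $n+2$ is replaced by $n+1$ when $C$ is nonsingular.

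## 3. Lower bounds for the case of a generic (1,1) block

The symmetric matrices that share given linear information form an affine set $\mathfrak F$. We say that a statement holds for *generic* $A\in\mathfrak F$ if it holds outside the zero set of a polynomial that does not vanish identically on $\mathfrak F$. The exceptions then have measure zero in $\mathfrak F$. If $\mathfrak F$ is a line, they are finite in number.

A preconditioner that uses only the given information is constant on $\mathfrak F$. We shall also allow it to multiply by $A$.

**Definition 3.1.** A *preconditioner of order* $h\ge1$ on $\mathfrak F$ is a square matrix $\mathcal M=\mathcal M(A)$ of size $n+m$ whose entries are polynomials of degree at most $h-1$ on $\mathfrak F$, and whose determinant is not identically zero. The preconditioned matrix is $\mathcal M\mathcal A$.

Thus $\mathcal M$ plays the role of $\mathcal P^{-1}$, and order one means an arbitrary fixed nonsingular matrix. A procedure that combines $h-1$ products with $A$ and any number of fixed linear operations has order $h$, provided that it is not identically singular. Inner stationary iterations with fixed coefficients are examples. For such a procedure, $d$ outer steps involve $hd$ products with $A$.

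**Theorem 3.2.** *Let $\mathfrak F$ be an affine set of symmetric matrices containing $G$, let $\mathcal M$ have order $h$ on $\mathfrak F$, and let $R$ be a fixed nonzero matrix with $n+m$ rows. For generic $A\in\mathfrak F$,*

$$h\,d(\mathcal M\mathcal A,\mathcal MR)\ \ge\ d(\mathcal P^{-1}\mathcal A,\mathcal P^{-1}R). \tag{3.1}$$

*If $h=1$, then for generic $A\in\mathfrak F$ the algebraic multiplicity of the eigenvalue $1$ is no larger for $\mathcal M\mathcal A$ than for $\mathcal P^{-1}\mathcal A$.*

*Proof.* Choose affine coordinates $\xi$ on $\mathfrak F$ with origin $G$. The matrix $X$ in (2.3) is linear in $\xi$, and $T=\mathcal M\mathcal A$ has degree at most $h$. Let

$$\mu(\lambda,\xi)=\sum_{i=0}^dc_i(\xi)\lambda^i,\qquad c_d=1,$$

be the monic polynomial of least degree over the field $\mathbb R(\xi)$ for which $\mu(T)\mathcal MR=0$. The matrices $T^i\mathcal MR$, $0\le i<d$, are linearly independent over this field. They therefore remain independent at generic $\xi$, where $d(T,\mathcal MR)\ge d$.

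The polynomial $\mu$ divides $\chi=\det(\lambda I-T)$. By Gauss's lemma, $\chi=\mu\psi$, where $\mu$ and $\psi$ both lie in $\mathbb R[\xi,\lambda]$ and are monic in $\lambda$. Give $\lambda$ weight $h$ and each coordinate of $\xi$ weight one. Then $\chi$ has weighted degree $h(n+m)$, and $\psi$ has weighted degree at least $h(n+m-d)$. Weighted degrees add under multiplication, so

$$\deg c_i\le h(d-i).$$

Moreover, $c_0\not\equiv0$, because $c_0$ divides $\det T$.

Multiply $\mu(T)\mathcal MR=0$ by $T^{-1}$ and use $T^{-1}\mathcal M=\mathcal A^{-1}$. This gives

$$c_0\,\mathcal A^{-1}R=-\sum_{i=1}^dc_i\,T^{i-1}\mathcal MR. \tag{3.2}$$

Each term on the right is a polynomial of degree at most

$$h(d-i)+h(i-1)+(h-1)=hd-1.$$

Near $\xi=0$ we have $\mathcal A^{-1}R=\sum_{j\ge0}(-X)^j\mathcal P^{-1}R$. Write $c_0=\gamma_0+\dots+\gamma_{hd}$, with $\gamma_i$ homogeneous of degree $i$. The terms of degree $hd$ in (3.2) yield the polynomial identity

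$$\sum_{i=0}^{hd}\gamma_i(\xi)\,(-X)^{hd-i}\,\mathcal P^{-1}R=0 .$$

Wherever $c_0(\xi)\ne0$, at least one coefficient in this relation is nonzero. At such points $d(X,\mathcal P^{-1}R)\le hd$. Since $\mathcal P^{-1}\mathcal A=I+X$, this proves (3.1).

Now let $h=1$, and write $\chi=(\lambda-1)^a\phi$ with $\phi(1,\xi)\not\equiv0$. The generic multiplicity of the eigenvalue $1$ of $T$ is $a$. The total degree of $\phi$ is $n+m-a$. Setting $\lambda=0$ shows that $\det(I+X)$, which is a constant multiple of $\det T$, has degree at most $n+m-a$ in $\xi$.

The homogeneous part of degree $j$ of $\det(I+X)$ is the $j$th elementary symmetric function of the eigenvalues of $X$. These functions therefore vanish for $j>n+m-a$. Hence $X$ has at least $a$ zero eigenvalues for every $\xi$. □

Taking $R=I$ compares minimal polynomials. Taking $R=b$ compares termination steps for one right-hand side, and $\mathcal M$ may then be chosen with knowledge of $b$. Applying the theorem in both directions shows that all choices of $G\in\mathfrak F$ that satisfy A3 give the same generic counts. This includes singular and indefinite choices, such as those that arise from implicit factorizations [7].

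The proof draws on two classical ideas. One is that the degree of a rational function limits how quickly it can be evaluated [12]. The other is that its denominator gives a recurrence for its Taylor coefficients, as in realization theory [10].

We next evaluate the optimum for two kinds of information.

**Corollary 3.3.** *Suppose that one of the following holds.*

- (a) *$\mathfrak F=\{G+tI:t\in\mathbb R\}$, and $H(G)$ has distinct eigenvalues when $N$ has orthonormal columns.*
- (b) *$G$ is diagonal, $H(G)$ is positive definite, $k\ge2$, and $\mathfrak F=\{A:\operatorname{diag}(A)=G\}$.*

*Then every preconditioner of order $h$ on $\mathfrak F$ satisfies $h\,d(\mathcal M\mathcal A)\ge d_*$ for generic $A\in\mathfrak F$. If $h=1$, it generically gives at most $2m-p$ unit eigenvalues. The constraint preconditioner generically attains both values.*

*Proof.* In case (a), $H(G)^{-1}N^T\Delta N=tH(G)^{-1}$. Lemma 2.2 applies for every $t\ne0$, and Theorem 3.2 gives the result.

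In case (b), choose $N$ so that its rows with indices in some set $S$ form the identity matrix. If $\Delta$ is supported on $S\times S$, then $N^T\Delta N=\Delta_{SS}$. We can therefore cancel the off-diagonal entries of $H(G)$ and obtain $G_1\in\mathfrak F$ for which $H_1=H(G_1)$ is diagonal and positive definite.

Every real symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. Hence there is a symmetric matrix $Z_0$ with zero diagonal and eigenvalues $1,\dots,k-1,-k(k-1)/2$. For $\Delta_{SS}=H_1^{1/2}Z_0H_1^{1/2}$, the matrix $H_1^{-1}N^T\Delta N$ has distinct nonzero eigenvalues. There is also a nonsingular symmetric $\Delta$ with zero diagonal, namely the matrix whose off-diagonal entries all equal one.

Each of these two properties is the nonvanishing of a polynomial, so a generic $\Delta$ with zero diagonal has both. Lemma 2.2 and Theorem 3.2, with $G_1$ in place of $G$, give the bounds for every $\mathcal M$. For $\mathcal M=\mathcal P^{-1}$, the reverse inequalities follow from Theorem 2.1 and Lemma 2.2. □

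## 4. Lower bounds for the case of finitely many systems

A preconditioner is often reused for several systems, because updating it is costly; see, for example, [1]. Theorem 3.2 leaves open the possibility that all the systems of interest are exceptional. For matrices on a line, the next theorem limits the total gain.

**Theorem 4.1.** *Let $\mathfrak F=\{G+t\Delta:t\in\mathbb R\}$ with $\Delta\ne0$ symmetric, and let $d_0$ be the common value of $d(\mathcal P^{-1}\mathcal A)$ for $t\ne0$. Let $\mathcal M$ have order $h$ on $\mathfrak F$. For distinct $t_1,\dots,t_L$, let $d_j$ be the value of $d(\mathcal M\mathcal A)$ at $t_j$. Then*

$$\sum_{j=1}^L\frac1{h\,d_j}\ \le\ 1+\frac{L-1}{d_0}. \tag{4.1}$$

*Consequently,*

- *$\max_jhd_j\ge Ld_0/(L+d_0-1)$;*
- *$\max_jhd_j\ge L$ whenever $d_0>(L-1)^2$;*
- *there are at most $(d_0-1)^2$ values of $t$ for which $h\,d(\mathcal M\mathcal A)<d_0$.*

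*Proof.* Let $T(t)=\mathcal M\mathcal A$ and $d=\max_td(T(t))$. Theorem 3.2 gives $hd\ge d_0$. Form the matrix whose columns are the vectorizations of

$$I,\ T(t),\ \dots,\ T(t)^{d-1}.$$

It has a $d\times d$ minor $\omega(t)$ that is not identically zero, and

$$\deg\omega\le h\,d(d-1)/2. \tag{4.2}$$

Fix $j$, and let $q$ be the minimal polynomial of $T(t_j)$. Every entry of $q(T(t))$ is divisible by $t-t_j$. For $0\le i<d$, write $i=a_id_j+r_i$ with $0\le r_i<d_j$, and replace the column $T^i$ by $T^{r_i}q(T)^{a_i}$.

Since $\lambda^{r_i}q(\lambda)^{a_i}$ is monic of degree $i$, this is a unit triangular change of columns, and it leaves $\omega$ unchanged. The new column is divisible by $(t-t_j)^{a_i}$. The mean of $r_0,\dots,r_{d-1}$ is at most $(d_j-1)/2$. Thus $\omega$ vanishes at $t_j$ to order at least

$$\sum_{i=0}^{d-1}a_i\ \ge\ \frac1{d_j}\left(\frac{d(d-1)}2-\frac{d(d_j-1)}2\right)=\frac d2\left(\frac d{d_j}-1\right).$$

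Summing over $j$ and using (4.2), we obtain $\sum_j(d/d_j-1)\le h(d-1)$. Hence

$$\sum_j\frac1{hd_j}\le1+\frac{L-h}{hd}\le1+\frac{L-1}{d_0}.$$

The first consequence is immediate. If $hd_j\le L-1$ for every $j$, then (4.1) gives $d_0\le(L-1)^2$. If $hd_j\le d_0-1$ for every $j$, then it gives $L\le(d_0-1)^2$. □

Comparing the degree of a determinant with its forced zeros is the device used in Wronskian proofs of the polynomial $abc$ theorem [13]. Here the determinant is formed from powers of $T$ rather than from derivatives.

Equality holds in (4.1), for every $L$, when $h=1$, $t_1=0$ and $\mathcal M=\mathcal P^{-1}$. That choice spends the entire gain on one system. The following example spreads it evenly, and shows that the bound $\max_jd_j\ge L$ is also attained.

*Example 4.1 (equal degrees).* Let $B$ and $C$ satisfy A1 and A2, let $2\le L\le k$, and let $t_1,\dots,t_L$ be distinct and positive. Put

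$$f(t)=\prod_{i=1}^{L-1}(t+i),\qquad g(t)=\prod_{j=1}^L(t-t_j).$$

For $c>0$, define an $L\times L$ matrix $T_c(t)$ as follows. Its diagonal is $(1,t+1,\dots,t+L-1)$. Its $(i,i+1)$ entry is $t-t_i$ for $i<L$, and its $(L,1)$ entry is $(-1)^{L-1}c\,(t-t_L)$. All other entries are zero. Then

$$\det(T_c(t)-\lambda I)=(1-\lambda)f(t-\lambda)+c\,g(t).$$

Whatever the value of $c$, the matrix $T_c(t_j)$ therefore has the distinct eigenvalues $1,t_j+1,\dots,t_j+L-1$.

For small $c$, the polynomial $\det T_c=f+cg$ has $L$ simple negative roots. One lies near each root of $f$, and the last is asymptotic to $-1/c$. Since $f$ and $g$ are coprime, different values of $c$ give disjoint sets of roots, and none of these is a root of $f$.

Write $k=\nu L+\rho$ with $0\le\rho<L$, choose distinct small $c_1,\dots,c_\nu>0$, and set

$$S_0+tS_1=T_{c_1}(t)\oplus\dots\oplus T_{c_\nu}(t)\oplus\operatorname{diag}(t+1,\dots,t+\rho).$$

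The determinant of this $k\times k$ pencil has $k$ distinct negative roots. Hence $S_1$ is nonsingular, and $S_1^{-1}S_0=V\Lambda V^{-1}$, where $V$ is real and $\Lambda$ is diagonal with distinct positive entries. With $M=V^{-1}S_1V$, we have

$$M(\Lambda+tI)=V^{-1}(S_0+tS_1)V.$$

Define $A(t)$ by prescribing $H=\Lambda+tI$, $K=0$ and $Z=I$ in (2.1), and let $G=A(0)$. The reduced matrix is positive definite for $t\ge0$, and

$$U^T\mathcal AU=(\Lambda+tI)\oplus\mathcal B$$

with $\mathcal B$ constant and nonsingular. Thus $\mathcal P^{-1}\mathcal A$ is similar to $(I+t\Lambda^{-1})\oplus I$, and $d_0=k+1$.

For the fixed preconditioner $\mathcal M=U(M\oplus\mathcal B^{-1})U^T$, the matrix $\mathcal M\mathcal A$ is similar to $(S_0+tS_1)\oplus I$. At every $t_j$, it is diagonalizable with exactly $L$ distinct eigenvalues. Hence $d_1=\dots=d_L=L$. If $k\ge(L-1)^2$, then Theorem 4.1 shows that no fixed preconditioner has a smaller maximum.

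## 5. Lower bounds for the case of a positive tolerance

A large Krylov subspace does not by itself rule out an early approximate solution. We now exclude any guarantee of this kind under two further assumptions.

- **B1** $p<m$ and $k\ge3$.
- **B2** $G$ is diagonal, $H(G)$ is positive definite, and $\mathfrak F=\{A:\operatorname{diag}(A)=G\}$.

The definiteness in B2 is automatic when the diagonal entries of $G$ are positive.

**Theorem 5.1.** *Assume B1 and B2. Let $\mathcal M$ be any fixed real nonsingular matrix, let $0<\eta<1$, and let $\|\cdot\|$ be the norm of any fixed inner product on $\mathbb R^{n+m}$. There exist $A\in\mathfrak F$, with $H(A)$ positive definite, and $b\ne0$ such that*

$$\|b-\mathcal Az\|>\eta\|b\|\quad\text{for all }z\in\operatorname{span}\{(\mathcal M\mathcal A)^i\mathcal Mb:0\le i\le k\}.$$

Thus GMRES, with left or right preconditioning, can make arbitrarily little progress during its first $n-m+p+1$ steps. With the constraint preconditioner, it always terminates by the next step.

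We shall prove the theorem by finding a singular matrix $\mathcal A$ for which $d(\mathcal M\mathcal A)\ge k+2$. Corollary 3.3 does not supply one, because singular matrices are not generic. We use standard facts about the dimensions of complex and real algebraic sets [3, 9].

Let $\mathfrak L$ be the complex vector space of pairs $(s,A)$ with $A=A^T$ and $\operatorname{diag}(A)=sG$. Its slice $s=1$ is the complexification $\mathfrak F_{\mathbb C}$ of $\mathfrak F$. Extend $H$ and $K$ to linear functions on $\mathfrak L$ by replacing $A+W$ with $A+sW$.

**Lemma 5.2.** *Under B1 and B2, the algebraic cones*

$$
\Sigma_1=\{(s,A):\operatorname{rank}H\le k-2\},\qquad
\Sigma_2=\{(0,A):ANv=0\text{ for some }v\ne0\}
$$

*have codimension at least three in $\mathfrak L$.*

*Proof.* We first exhibit a two-dimensional space of symmetric $k\times k$ matrices with zero diagonal in which every nonzero member has rank at least $k-1$.

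If $k\ne4$, cover the $k$ indices by one or two disjoint cycles of odd length at least three. Give the $k$ edges the weights $\alpha+j\beta$, $1\le j\le k$. The determinant of the weighted adjacency matrix is a nonzero multiple of $\prod_j(\alpha+j\beta)$. If $k=4$, take $h_{12}=h_{34}=\alpha$, $h_{13}=h_{24}=\beta$ and $h_{14}=h_{23}=3\alpha$. The determinant is then $(\beta^2-4\alpha^2)(\beta^2-16\alpha^2)$. In both cases the determinant has distinct linear factors, so the nullity is at most one for $(\alpha,\beta)\ne(0,0)$.

Next consider the complex symmetric $k\times k$ matrices with a prescribed diagonal. We claim that those of rank at most $k-2$ form a set of codimension

1. at least three, if no prescribed entry is zero;
2. at least two, in every case.

For the first claim, recall that this rank condition has codimension three among all symmetric matrices. Diagonal congruence identifies the sets belonging to any two diagonals without zero entries, so each has codimension at least three.

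If the second claim failed, some nonconstant polynomial in the off-diagonal entries would divide every minor of order $k-1$. Its leading homogeneous part would divide the corresponding minors of the matrix with zero diagonal. This homogeneous part vanishes at some nonzero point of the two-dimensional space constructed above, which is a contradiction.

Choose $N$ and $S$ as in the proof of Corollary 3.3(b). As coordinates on $\mathfrak L$, we may use the off-diagonal entries of $H$ together with a vector $\zeta$ consisting of $s$ and the off-diagonal entries of $A$ outside $S\times S$. Each diagonal entry of $H$ is a linear function of $\zeta$, and by B2 none is identically zero. The first claim thus applies whenever $\zeta$ lies outside a finite union of hyperplanes, and the second applies on these hyperplanes. This proves the assertion for $\Sigma_1$.

For $\Sigma_2$, fix $x\ne0$ and consider the map $A\mapsto Ax$ on symmetric matrices with zero diagonal. Its rank is at least $n-1$. A vector $y$ annihilates its range exactly when

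$$x_iy_j+x_jy_i=0\qquad\text{for all }i\ne j.$$

If $x$ has at least three nonzero entries, these equations force $y=0$, and the rank is $n$.

The directions $x$ in the range of $N$ form a set of dimension $k-1$. Those with at most two nonzero entries form a set of dimension at most one. Within the hyperplane $s=0$, the cone $\Sigma_2$ therefore has codimension at least $\min\{n-k+1,\;n-2\}$. This is at least two, because B1 gives $n\ge k+1\ge4$. □

**Lemma 5.3.** *Under B1 and B2, for every fixed nonsingular $\mathcal M$ the algebraic set*

$$\Omega=\{A\in\mathfrak F_{\mathbb C}:\det\mathcal A=0,\ d(\mathcal M\mathcal A)\le k+1\}$$

*has codimension at least two in $\mathfrak F_{\mathbb C}$.*

*Proof.* Suppose instead that $\Omega$ contains the zero set of a nonconstant polynomial $u$. By Lemma 5.2, a generic three-dimensional subspace $\Pi\subset\mathfrak L$ meets $\Sigma_1\cup\Sigma_2$ only at the origin. For generic $\Pi$, the set $\Pi\cap\{s=1\}$ is also an affine plane on which $u$ is nonconstant. Fix such a $\Pi$. This plane contains an irreducible algebraic curve $\Gamma\subset\Omega$. Put $T=\mathcal M\mathcal A$.

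We first bound the adjugate of $T$ from below on $\Gamma$. In this proof, norms are spectral norms. The function

$$\varphi(s,A)=|s|^2\|\operatorname{adj}H\|+\|K^T(\operatorname{adj}H)K\|$$

is continuous and positively homogeneous of degree $k+1$.

At a nonzero point of $\Pi$ where $\det H=0$, the rank of $H$ is $k-1$. Hence $\operatorname{adj}H=vv^T$ for some $v\ne0$ with $Hv=0$. If $\varphi$ vanished there, we would have $s=0$ and $K^Tv=0$. This would give $[N\;\,Y]^TANv=0$, placing the point in $\Sigma_2$. Thus $\varphi$ has a positive minimum on the intersection of the unit sphere of $\Pi$ with $\{\det H=0\}$.

Multiply (2.2) by $\det H$, and evaluate the resulting polynomial identity where $\det H=0$. This shows that, up to a nonzero constant factor, both $\operatorname{adj}H$ and $K^T(\operatorname{adj}H)K$ are blocks of $\operatorname{adj}(U^T\mathcal AU)$. Since $U$ and $\mathcal M$ are fixed and nonsingular, there is a constant $c>0$ such that

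$$\|\operatorname{adj}T\|\ge c\,(1+\|A\|)^{k+1}\qquad(A\in\Gamma). \tag{5.1}$$

In particular, $T$ has nullity one everywhere on $\Gamma$.

Let $\delta\le k+1$ be the largest value of $d(T)$ on $\Gamma$. Outside a finite subset of $\Gamma$, the minimal polynomial has degree $\delta$, and Cramer's rule shows that its coefficients are rational functions on $\Gamma$. Since $T$ is singular, this polynomial has the form $\lambda q(\lambda)$.

The matrix $Q=q(T)$ is nonzero and satisfies $TQ=QT=0$. As $T$ has nullity one,

$$Q=\theta\operatorname{adj}T$$

for a nonzero rational function $\theta$ on $\Gamma$. Moreover, $Q$ is a product of $\delta-1\le k$ factors $T-\lambda_iI$, where each $\lambda_i$ is an eigenvalue of $T$. Hence

$$\|Q\|\le(2\|T\|)^{\delta-1}\le c'(1+\|A\|)^k.$$

Combining this with (5.1), we obtain

$$|\theta(A)|\le\frac{c'}{c\,(1+\|A\|)}$$

at all but finitely many points of $\Gamma$.

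Thus $\theta$ is a bounded meromorphic function on the compact Riemann surface associated with $\Gamma$, and so it is constant. A complex affine curve is unbounded, so the last estimate forces this constant to be zero. This contradicts $Q\ne0$. □

*Proof of Theorem 5.1.* The set

$$\mathfrak U=\{A\in\mathfrak F:H(A)\text{ is positive definite}\}$$

is open and convex, and it contains $G$. It is not all of $\mathfrak F$, because an off-diagonal entry of $H$ can be made arbitrarily large while the diagonal of $H$ stays fixed. Its boundary therefore has real dimension $\dim\mathfrak F-1$.

By Lemma 5.3, the real points of $\Omega$ form a set of dimension at most $\dim\mathfrak F-2$. Choose a boundary point $A_*\notin\Omega$. Then $T_*=\mathcal A(A_*)\mathcal M$ is singular. It is similar to $\mathcal M\mathcal A(A_*)$, so $d(T_*)\ge k+2$.

The vectors $b$ for which $b,T_*b,\dots,T_*^{k+1}b$ are linearly independent are dense. Choose such a vector, of unit length, close enough to the orthogonal complement of the range of $T_*$ that its distance from this range exceeds $\eta$.

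The vectors $(\mathcal A\mathcal M)^ib$, $1\le i\le k+1$, are linearly independent at $A=A_*$. The distance from $b$ to their span is therefore continuous in $A$ near $A_*$. This distance exceeds $\eta$ at $A_*$, and hence at all nearby points of $\mathfrak U$. It is exactly the smallest residual norm in the statement of the theorem. □

The last step uses the link between GMRES on singular and nearly singular systems that was studied by Brown and Walker [4]. The matrices obtained may be very ill conditioned. Only their reduced matrices are asserted to be positive definite.

## 6. An illustration

We evaluate the bounds for dimensions used in the experiments of [6]; no computations are reported here. Let $n=100$, $m=50$ and $p=25$, let $B$ have full rank, and let $G$ be a positive diagonal matrix. Then $k=75$ and $d_*=77$.

Consider any preconditioner formed from $B$, $C$ and $G=\operatorname{diag}(A)$. For almost every choice of the off-diagonal entries of $A$, it gives at most 75 unit eigenvalues and a minimal polynomial of degree at least 77. For some choice with a positive definite reduced matrix, and some right-hand side, the residual after 76 steps exceeds 99 percent of its initial value.

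Suppose instead that everything is known except a barrier term $tI$, and that the hypothesis of Corollary 3.3(a) holds. A fixed preconditioner shared by nine values of $t$ needs at least 9 steps to terminate for one of them, for a generic right-hand side. If it is shared by 77 values, it needs at least 39 steps for one of them. These statements hold even if the values are known when the preconditioner is constructed.

We have not checked whether the particular sparse test matrix in [6] satisfies these genericity hypotheses.

## 7. Conclusions

For given linear information about $A$, a constraint preconditioner that reproduces this information is generically optimal, both in the dimension of its Krylov subspace and in its number of unit eigenvalues. Moving products with $A$ inside the preconditioner, with fixed coefficients, does not reduce the generic total number of products. On a line of matrices, the gains at exceptional points obey the sharp inequality (4.1).

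When the information is the diagonal of $A$, and B1 and B2 hold, the best worst-case iteration count over all fixed preconditioners is exactly $n-m+p+2$. This is true for every relative residual tolerance below one.

All of these statements assume exact arithmetic and a zero initial guess. They do not cover methods that learn the missing data and rebuild the preconditioner. Theorem 5.1 also leaves open the best count at a positive tolerance when the condition number is bounded.
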